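# Folding kinetics from rounded maximal sites: the number of extinction times needed to infer transition rates

Claude

*Autonomous unpublished manuscript*

**Keywords:** extinction times, birth-death chains, protein folding kinetics, sample complexity, Jacobi matrices

## Abstract

Zhou and Fok showed how to recover the rates of a birth-death chain on $\{0,\dots,N\}$ from the extinction time and the maximal site of each trajectory. We determine how far the second measurement can be coarsened. The sites are divided into intervals, called cells, and only the cell containing the maximal site is recorded. We consider chains whose rates and equilibrium weights lie in $[1/K,K]$, for a fixed $K\ge18$. For every division into cells, we find the logarithm of the worst-case number of trajectories needed, up to factors depending only on $K$. Polynomially many trajectories suffice when the maximal site is exact. When its last binary digit is lost, an explicit pair of chains forces every estimator to use at least $3^{N-2}$ trajectories (for odd $N$ and error below $1/8$). For cells of bounded width, polynomially many trajectories suffice if and only if exactly resolved sites occur at spacings $O(\log N)$. At fixed small error, the best division into $k\ge2$ cells needs $\exp\Theta((N/k)\log k)$ trajectories, while equal cells of any width greater than one need $\exp\Theta(N)$.

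## 1. Introduction

In a force-clamp experiment on a protein with $N$ domains, the number of unfolded domains can be modelled by a birth-death chain on $\{0,\dots,N\}$. An excursion from the folded state has a duration $T$, called its extinction time, and a maximal site $H$. Inferring the transition rates from $T$ alone is a badly conditioned exponential fitting problem. Zhou and Fok [1] proposed recording $H$ as well. They proved that the probabilities of the events $H\le n$, together with the corresponding mean extinction times, determine all the rates. They also bounded the growth of errors by an exponential in the site number, and reported from simulations that the required sample size grows exponentially with $N$.

Their method needs the exact value of $H$, so every pair of neighbouring levels must be told apart. In this paper we ask how much of that resolution is necessary. We divide $\{1,\dots,N\}$ into intervals, or *cells*, and record $T$ together with the cell containing $H$. A site is *resolved* if it forms a cell by itself. The answer depends on two numbers:

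$$\ell=\text{the largest number of consecutive unresolved sites},\qquad \beta=\max_{\text{cells }I}\ |I|\log\frac{e\max I}{|I|}. \tag{1.1}$$

We assume that the rates and equilibrium weights lie in $[1/K,K]$, with $K\ge18$ fixed. Every site is then reached with probability at least of order $1/N$, so rarely visited sites are not the obstacle. Let $L$ be the number of trajectories needed, in the worst case over this class, to estimate all rates to within $\varepsilon\le1/20$. Theorem 3 states that, for every division into cells,

$$\log L\ \asymp\ \ell+\beta+\log(1/\varepsilon), \tag{1.2}$$

with constants depending only on $K$.

For exact maximal sites, (1.2) gives a polynomial sample size. On this class, exponential growth is therefore not intrinsic to the data of [1]. It becomes unavoidable as soon as the sites are merged in pairs, as theorem 1 shows by an elementary example. The placement of the cells matters more than their number: widths $1,9,1,9,\dots$ allow polynomial recovery, and widths $2,2,2,\dots$ do not.

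### 1.1. Inference from exit times: existing results

Bal and Chou [2] studied the reconstruction of diffusions from exit time distributions. Newton and Vega Coso treated the joint observation of exit time and exit side. They obtained identification results that include finite birth-death chains [3], and minimax rates for smooth diffusions started from observed uniform positions [4]. In our problem all trajectories start at site 1, and the question is the dependence on $N$ and on the cells. We know of no earlier bounds for rounded maximal sites.

Several of our tools come from elsewhere. The example in section 3.1 uses the free parameter in the factorization of a random walk into two stochastic steps. This parameter belongs to the theory of chain sequences [5], and was studied by Grünbaum and de la Iglesia [6], including for constant transition probabilities. The resulting profile resembles the domain wall of Su, Schrieffer and Heeger [7]. A related ambiguity arises in the three-spectra problem when two parts of a Jacobi matrix share an eigenvalue [8]. Section 3.3 uses the standard device of matching moments by an antipodal argument.

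For the upper bound we use cross ratios of Laplace transforms, a discrete relative of the Schwarzian derivative used in [3]. We also use the exponential representation of a diagonal Green function, as in Gesztesy and Simon [9], and the classical recovery of a Jacobi matrix from its spectral measure [5]. The main new step is lemma 5, in which errors add along the chain instead of multiplying.

## 2. Governing equations for the birth-death process

Let $N\ge2$. The chain has birth rates $\lambda_1,\dots,\lambda_{N-1}$ and death rates $\mu_1,\dots,\mu_N$, with $\lambda_N=0$. It starts at site 1 and stops at the time $T$ when it reaches 0. Its equilibrium weights are
$$m_1=1,\qquad m_{n+1}=m_n\lambda_n/\mu_{n+1},$$
so that $-\log m_n$ is the free energy landscape. For $K>1$, let $\mathcal C(K)$ be the set of chains whose $2N-1$ rates and $N$ weights all lie in $[1/K,K]$. The letters $c,C$ denote positive constants that depend at most on $K$ and may change from line to line. A prime always refers to a second chain.

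Put $\kappa_n=m_n\mu_n$ and $S_n=\sum_{i\le n}1/\kappa_i$. We use two standard facts. The expected time spent at $y$ before extinction, starting from $x$, is $m_yS_{\min(x,y)}$. Also,
$$\mathbb P[H\ge n]=S_1/S_n. \tag{2.1}$$

### 2.1. Cells and sample size

A division $\mathcal P$ into $k$ cells is given by *thresholds* $1=a_1<\dots<a_{k+1}=N+1$. The cells are $I_j=\{a_j,\dots,a_{j+1}-1\}$, and we also set $a_0=0$. The *record* of a trajectory is the pair $(T,j)$ with $H\in I_j$.

Put $\Gamma=\ell+\beta$. Since $x\log(en/x)$ increases on $(0,n]$,
$$\max_j|I_j|\le\beta\le N,\qquad \log(eN)\le\beta. \tag{2.2}$$

Let $L=L(\mathcal P,K,\varepsilon)$ be the least number of independent records from which some estimator finds all rates to within $\varepsilon$, with probability at least $3/4$, for every chain in $\mathcal C(K)$. The estimator may know $N$, $K$ and $\mathcal P$.

Suppose two chains in $\mathcal C(K)$ differ by more than $2\varepsilon$ in some rate, and the laws of their records are within $\delta$ in total variation. A successful estimator gives an event with probability at least $3/4$ under one chain and at most $1/4$ under the other. This yields Le Cam's two-point bound
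$$L\ge1/(2\delta). \tag{2.3}$$

For example, compare the chain with all rates 1 to the same chain with $\mu_N=1+3\varepsilon$. They can be coupled until an extra jump occurs at $N$. The first chain reaches $N$ with probability $1/N$, and its expected time there is 1. Hence $\delta\le\min(1/N,3\varepsilon)$, and
$$L\ge\max\{N/2,\ 1/(6\varepsilon)\}\qquad(K\ge2,\ \varepsilon\le1/20). \tag{2.4}$$

### 2.2. Extinction times and characteristic polynomials

Write $\sigma_n=\lambda_n+\mu_n$ and $w_n=\lambda_n\mu_{n+1}$, and put $w_0=\mu_1$. Conjugating the negative generator by $\operatorname{diag}(\sqrt{m_n})$ gives the symmetric tridiagonal matrix $J$ with diagonal entries $\sigma_n$ and off-diagonal entries $-\sqrt{w_n}$. For a chain in $\mathcal C(K)$, its spectrum lies in $(0,4K]$, and
$$(J^{-1})_{xy}=\sqrt{m_xm_y}\,S_{\min(x,y)},\qquad \|J^{-1}\|\le K^3N^2. \tag{2.5}$$

For $0\le a<d\le N+1$, let $J_{(a,d)}$ be the principal submatrix on the sites strictly between $a$ and $d$. Define
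$$Q_{a,d}(s)=\det(s+J_{(a,d)}),\qquad G_d(s)=\mathbb E[e^{-sT};H<d],\qquad g_j=G_{a_{j+1}}-G_{a_j}.$$
An empty determinant equals 1. The functions $g_1,\dots,g_k$ describe the law of a record.

**Lemma 1.** *For $1\le a<d\le N+1$,*
$$G_d-G_a=w_0\cdots w_{a-1}\,\frac{Q_{a,d}}{Q_{0,a}Q_{0,d}}. \tag{2.6}$$
*If the chain is in $\mathcal C(K)$ and $n=\max I_j$, then*
$$g_j(s)\ge cN^{-2}e^{-Cn\sqrt s}\qquad(s\ge0). \tag{2.7}$$

**Proof.** A trajectory with $a\le H<d$ reaches $a$ before 0, and then reaches 0 before $d$. By Cramer's rule, the Laplace transforms of these two stages are $\lambda_1\cdots\lambda_{a-1}/Q_{0,a}$ and $\mu_1\cdots\mu_aQ_{a,d}/Q_{0,d}$. Their product is (2.6).

Next, (2.6) gives
$$g_j(s)\ge G_{n+1}(s)-G_n(s)=\mathbb P[H=n]\,\frac{Q_{0,n}(0)\,Q_{0,n+1}(0)}{Q_{0,n}(s)\,Q_{0,n+1}(s)},$$
and (2.1) gives $\mathbb P[H=n]\ge cN^{-2}$. The Rayleigh quotient of $J_{(0,d)}$ at the vector $(\sqrt{m_i}f_i)$ is at least
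$$K^{-3}\sum_{i=1}^{d-1}(f_i-f_{i-1})^2\Big/\sum_{i=1}^{d-1}f_i^2,\qquad f_0=0.$$
By the min-max principle, the $i$th eigenvalue of $J_{(0,d)}$ is at least
$$4K^{-3}\sin^2\frac{(2i-1)\pi}{2(2d-1)}\ge K^{-3}(i/d)^2.$$
Since $\prod_{i\ge1}(1+x^2/i^2)\le e^{\pi x}$ for $x\ge0$, we get $Q_{0,d}(s)/Q_{0,d}(0)\le e^{Cd\sqrt s}$. This proves (2.7). ∎

## 3. Lower bounds on the number of extinction times

### 3.1. Cells of width two

Let $0<q<1/2$ and $p=1-q$. The function
$$Y(x)=\frac{q^{x+1}+p^{x+1}}{q^x+p^x}=q+\frac{p-q}{1+(q/p)^x}$$
increases from $q$ to $p$, and $Y(0)=1/2$. Since $p$ and $q$ both solve $z^2=z-pq$,
$$Y(x)\,\bigl(1-Y(x+1)\bigr)=pq. \tag{3.1}$$

For odd $N$, a sequence $y_1,\dots,y_{N-1}$ in $(0,1)$ defines a chain by
$$(\mu_n,\lambda_n)=\begin{cases}(y_n,\,1-y_n),&n<N\text{ odd},\\(1-y_n,\,y_n),&n\text{ even},\end{cases}\qquad\mu_N=1.$$

**Theorem 1.** (Loss of one binary digit.) *Let $N\ge3$ be odd, let $1\le h\le N-1$, and take the cells $\{1\},\{2,3\},\dots,\{N-1,N\}$. Consider the chains given by $y_n=q$ and $y_n'=Y(n-h)$.*

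1. *Both belong to $\mathcal C(1/q)$.*
2. *Their rates differ by at least $(p-q)/2$ at every site $h\le n\le N-1$.*
3. *The laws of their records are within $(p-q)(q/p)^{h-1}$ in total variation.*

*In particular, $L\ge3^{N-2}$ for $K\ge4$ and $\varepsilon<1/8$.*

**Proof.** The rates lie in $[q,1]$. With $y_N=1$, the ratio $m_{n+1}/m_n$ is $(1-y_n)/(1-y_{n+1})$ for odd $n$ and $y_n/y_{n+1}$ for even $n$. Both sequences are nondecreasing. By telescoping, any product of distinct ratios of the first kind lies in $[1,p/q]$, and any product of the second kind lies in $[q,1]$. This proves statement 1. Statement 2 holds because $y_n'\ge1/2$ for $n\ge h$.

All holding times are exponential with mean 1. From an even site $n$, two jumps lead to $n-2$ with probability $(1-y_n)y_{n-1}$. If $n<N-1$, they lead to $n+2$ with probability $y_n(1-y_{n+1})$. Otherwise they return to $n$. By (3.1), both products equal $pq$ in both chains.

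If the first jumps from site 1 agree, the chains can therefore be coupled to visit the same even sites at the same times. These visits determine the record. The first jumps can be made to agree except with probability $y_1'-q\le(p-q)(q/p)^{h-1}$. This proves statement 3.

Finally, take $q=1/4$ and $h=N-1$, and apply (2.3). ∎

The second chain passes from one alternating pattern of rates to the opposite pattern near site $h$. The position of this wall affects the record only through the very first jump.

### 3.2. Runs of unresolved sites

A wall can be hidden inside any run of unresolved sites, whatever the widths of its cells.

**Lemma 2.** *For every $\mathcal P$, every $K\ge18$ and every $\varepsilon\le1/20$, we have $L\ge3^{\ell/3}/648$.*

**Proof.** We may assume $\ell>3$, since $L\ge1$. A longest unresolved run is a union of cells of width at least 2. Split these cells into pieces of width 2 or 3, with lowest sites $x_0<\dots<x_h$. Then $h\ge1$, $h+1\ge\ell/3$ and $x_h<N$.

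For $1\le i\le h$, call the one or two sites strictly between $x_{i-1}$ and $x_i$ *block $i$*. All other sites are *visible*. No threshold lies in a block, so the visits to visible sites and their times determine the record.

**Construction.** Given $y_1,\dots,y_{2h-1}$, assign rates as follows.

- At $x_i$, for $0<i<h$, take $(\mu,\lambda)=(1-y_{2i},\,y_{2i})$.
- If block $i$ has one site, give it $(\mu,\lambda)=(y,1-y)$, where $y=y_{2i-1}$.
- If block $i$ has two sites, give the lower one $(\mu,\lambda)=(1,1-y)$ and the upper one $(y,1)$, with the same $y$.
- Let all remaining rates be $1/2$.

Take $q=1/4$, and compare $y_n=Y(n-h)$ with $y_n'=Y(n-h-1)$. The rates $y_h=1/2$ and $y_h'=3/8$ differ by more than $2\varepsilon$.

Both chains have rates in $[1/4,1]$. To bound the weights, note that $\kappa_{n+1}/\kappa_n=\lambda_n/\mu_n$. The numbers $\theta_n=\log(y_n/(1-y_n))$ increase within $[-\log3,\log3]$. Hence the partial sums of $-\theta_1+\theta_2-\cdots$ lie in $[0,2\log3]$ after an even number of terms, and in $[-\log3,\log3]$ after an odd number. Each $\log(\kappa_n/\kappa_1)$ is either such a partial sum, or an even partial sum plus one term $\log(1-y)$. So $\kappa_n/\kappa_1\in[1/4,9]$ and $m_n\in[1/8,18]$. Both chains belong to $\mathcal C(18)$.

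**Coupling.** The time $t$ spent in a block is exponential with mean 1. In a two-site block, the position is resampled at rate 1, with probability $y$ for the lower site. Given $t$, the chain therefore crosses block $i$ with probability $(1-y)\chi_i(t)$ if it entered from below, and $y\chi_i(t)$ if it entered from above. Here $\chi_i(t)=1$ for a one-site block and $\chi_i(t)=1-e^{-t}$ for a two-site block.

Start at $x_i$ with $0<i<h$, and condition on the holding time and on the following block time $t$. These times are independent of the direction of the jump. By (3.1), the next visible site is

- $x_{i+1}$ with probability $y_{2i}(1-y_{2i+1})\chi_{i+1}(t)=pq\,\chi_{i+1}(t)$,
- $x_{i-1}$ with probability $(1-y_{2i})y_{2i-1}\chi_i(t)=pq\,\chi_i(t)$,
- $x_i$ otherwise.

These probabilities are the same in both chains.

The coupling of visible sites can thus fail only after a jump up from $x_0$ or down from $x_h$. The failure probabilities per jump are at most $|y_1-y_1'|\le\frac12 3^{1-h}$ and $|y_{2h-1}-y_{2h-1}'|\le\frac12 3^{2-h}$. The expected numbers of these jumps are $m_{x_0}$ and $m_{x_h}$, each at most 18. The total variation distance is therefore at most $108\cdot3^{-h}$, and (2.3) gives the claim. ∎

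### 3.3. A single wide cell

**Lemma 3.** *Let $K\ge2$ and $\varepsilon\le1/20$. If $\mathcal P$ has a cell of width $b$ and highest site $n$, then*
$$\log L\ge\tfrac29\,b\log(n/b)-Cb-\log N,$$
*where $C$ is absolute.*

**Proof.** The claim follows from $L\ge1$ if $b\le2$ or $n<2b$. Assume otherwise. Let $a=n-b+1$ be the lowest site of the cell, and let $h=\lfloor b/3\rfloor$. Then $a>n/2$ and $h\le a-1$.

For $u\in[-1,1]^{b-2}$, indexed by the sites $a<x<n$, put $m_x=1+u_x/2$ at those sites and $m_x=1$ elsewhere. Let every rate out of $x$ be $1/m_x$. This chain has weights $m_x$ and belongs to $\mathcal C(2)$.

At thresholds $d\le a$, the function $G_d$ does not depend on $u$. Every other threshold satisfies $d>n$, and
$$G_d(s)=v_1,\qquad v=(sM+A)^{-1}e_1,\qquad v_x=\mathbb E_x[e^{-sT};H<d].$$
Here $M=\operatorname{diag}(m_1,\dots,m_{d-1})$. The tridiagonal matrix $A$ has off-diagonal entries $-1$ and diagonal entries 2, except for a 1 at site $N$.

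**Matching moments.** Let $B_u(s)$ be the submatrix of $sM+A$ on $a<x<n$. Eliminating these sites subtracts a symmetric $2\times2$ matrix $\Lambda_u(s)$ in the rows and columns $a,n$. Its entries are the corner entries of $B_u(s)^{-1}$. It does not depend on $d$, and $\Lambda_u(0)$ does not depend on $u$.

The Taylor coefficients of $\Lambda_u$ of orders $1,\dots,h-1$ give $3(h-1)\le b-3$ continuous real functions of $u$. The boundary of the cube is a $(b-3)$-sphere. By the Borsuk–Ulam theorem, it contains a point $u$ with
$$\Lambda_u(s)-\Lambda_{-u}(s)=O(s^h)\qquad(s\to0).$$
We compare the chains given by $u$ and $-u$. At some site their rates are $2$ and $2/3$.

Each entry of $\Lambda_u-\Lambda_{-u}$ has the form $P/(\det B_u\det B_{-u})$, where $P$ is a difference of two products of minors. On the unit disc, $|P|\le2\cdot36^b$. The Schwarz lemma improves this to $|P(s)|\le2\cdot36^b|s|^h$. Each determinant has only negative zeros and equals $b-1$ at $s=0$, so its modulus is at least 1 on the imaginary axis. For real $|\omega|\ge1$, taking imaginary parts of the quadratic form gives $\|B_{\pm u}(i\omega)^{-1}\|\le2$. Altogether,
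$$\|\Lambda_u(i\omega)-\Lambda_{-u}(i\omega)\|\le C^b|\omega|^h\qquad(\omega\in\mathbb R). \tag{3.2}$$

**Smoothing by the lower sites.** Let $z=(sM+A)^{-1}e_a$. Symmetry gives $v_a=z_1$, and the equations at the sites below $a$ give $z_a=Q_{0,a}z_1$. Since $z_a$ is the Laplace transform of a nonnegative function,
$$|z_a(i\omega)|\le z_a(0)=Q_{0,a}(0)\,v_a(0)\le Q_{0,a}(0).$$
Also, a path from $n$ to 0 passes through $a$. In both chains, therefore,
$$|v_n(i\omega)|\le|v_a(i\omega)|\le\prod_{j=1}^{a-1}|1+i\omega/\nu_j|^{-1},\qquad \nu_j=4\sin^2\frac{j\pi}{2a}. \tag{3.3}$$
This product is at most $|\omega|^{-h}(\pi h/a)^{2h}$, and also at most $|1+i\omega/4|^{-1}$.

The resolvent identity gives
$$G_d-G_d'=(v_a,v_n)\,(\Lambda_u-\Lambda_{-u})\,(v_a',v_n')^{\mathsf T}.$$
Apply (3.2), the first bound on (3.3) to $v$, and the second to $v'$. Since $2h\ge b/3$ and $a>n/2$,
$$|G_d(i\omega)-G_d'(i\omega)|\le\frac{\eta}{|1+i\omega/4|},\qquad \eta=C^b(b/n)^{b/3}.$$

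By Plancherel's theorem, the two densities of $T$ on each event $H\in I_j$ differ by at most $C\eta$ in $L^2$. Both chains have $\mathbb ET=\sum m_x\le2N$. Splitting at a time $\tau$, the Cauchy–Schwarz and Markov inequalities bound the total variation distance by
$$CN\eta\sqrt\tau+2N/\tau.$$
Take $\tau=\eta^{-2/3}$ and apply (2.3). ∎

## 4. Algorithm for reconstructing transition rates

We now show that there are no further obstructions. Fix $K>1$ and two chains in $\mathcal C(K)$. Suppose that, for some $\delta\le1$,
$$|G_{a_j}(s)-G_{a_j}'(s)|\le\delta\qquad(1\le j\le k+1,\ \ 0\le s\le1). \tag{4.1}$$
In this section, $x\preceq y$ means $x\le e^{C\Gamma}y$. By (2.2), this notation absorbs fixed powers of $N$, as well as factors $C^{|I_j|}$ and $C^\ell$.

We use Bernstein's inequality in the following form. If a polynomial $P$ of degree at most $d$ satisfies $|P|\le\eta$ on a real interval of length $s_0$ and midpoint $x_0$, then
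$$|P(s)|\le\eta\,(1+4|s-x_0|/s_0)^d\qquad(s\in\mathbb C). \tag{4.2}$$

### 4.1. Inference of local cross ratios

The functions $g_j$ have degree of order $N$, so applying (4.2) to them directly would lose too much. We first combine them into functions that involve only three cells. Define
$$r_j=Q_{a_j,a_{j+1}},\qquad R_j=Q_{a_{j-1},a_{j+1}},\qquad W_j=w_{a_j}\cdots w_{a_{j+1}-1},$$
with $r_{-1}=R_0=1$. Put
$$D_j=\frac{R_j}{r_{j-1}r_j}\quad(0\le j\le k),\qquad t_j=\frac{\sqrt{W_j}}{r_j}\quad(0\le j<k).$$
In particular $D_0=1$. For $0\le j<k$, let
$$X_j=\frac{D_jD_{j+1}}{t_j^2}=\frac{U_j}{V_j},\qquad U_j=R_jR_{j+1},\qquad V_j=W_j\,r_{j-1}r_{j+1}. \tag{4.3}$$

**Lemma 4.** *The polynomial $Z_j=U_jV_j'-U_j'V_j$ satisfies $|Z_j(s)|\preceq\delta$ for $|s|\le4K$.*

**Proof.** Set $1/g_0=0$. For $1\le j<k$, equation (2.6) gives
$$1+\frac{g_j}{g_{j-1}}=\frac{R_j\,Q_{0,a_j}}{r_{j-1}\,Q_{0,a_{j+1}}},\qquad 1+\frac{g_j}{g_{j+1}}=\frac{R_{j+1}\,Q_{0,a_{j+1}}}{W_j\,r_{j+1}\,Q_{0,a_j}}.$$
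It also gives $g_1=\mu_1r_1/R_1$. Hence
$$X_0=\frac1{g_1},\qquad X_j=\Big(1+\frac{g_j}{g_{j-1}}\Big)\Big(1+\frac{g_j}{g_{j+1}}\Big). \tag{4.4}$$

Let $B$ be the total width of those cells among $I_{j-1},I_j,I_{j+1}$ that exist, and let $n=\max I_{j+1}$. Then $B\le n$ and $\deg Z_j\le3B$. Suppose the widest of these cells has width $b$ and highest site $n_0$. Then $B\le3b$ and $n/B\le(n_0+B-b)/B\le n_0/b$. Therefore
$$B\log(en/B)\le3\beta. \tag{4.5}$$

Take $s_0=(B/n)^2$. By (2.7), the cell transforms in (4.4) lie between $cN^{-2}e^{-CB}$ and 1 on $[0,s_0]$, for both chains. So (4.1) gives $|X_j-X_j'|\preceq\delta$ there. Since $|V_jV_j'|\le C^B$, we also have $|Z_j|\preceq\delta$ there. Extending to $|s|\le4K$ by (4.2) costs a factor $(Cn/B)^{6B}$, which is at most $e^{C\beta}$ by (4.5). ∎

### 4.2. Inference at the thresholds

The functions $D_j$ and $t_j$ must now be separated from the combinations (4.3). Because $t_j^2$ is positive on the real axis, the sign of $X_j$ carries the sign of $D_j$ to that of $D_{j+1}$. This sign turns out to determine $D_{j+1}$.

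**Lemma 5.** (Additive error propagation.) *For $1\le s\le2$,*
$$|D_j(s)-D_j'(s)|\preceq\delta^{1/4}\quad(1\le j\le k),\qquad |t_j(s)-t_j'(s)|\preceq\delta^{1/4}\quad(1\le j<k).$$

**Proof.** Ignoring the finitely many zeros of the polynomials involved, define
$$E_j=\{x\in[0,4K]:D_j(-x)D_j'(-x)<0\}.$$
Note that $E_0$ is empty.

**The sets $E_j$ are small.** If $x\in E_j\triangle E_{j+1}$, then $X_j$ and $X_j'$ have opposite signs at $-x$. So do $U_jV_j'$ and $U_j'V_j$. Hence
$$|U_j(-x)V_j'(-x)|\le|Z_j(-x)|\preceq\delta. \tag{4.6}$$

For a nonempty submatrix $J_{(a,d)}$, the upper right entry of $(J_{(a,d)}-x)^{-1}$ is $\sqrt{w_{a+1}\cdots w_{d-2}}/Q_{a,d}(-x)$. Its modulus is at most the norm of the resolvent. Thus
$$|Q_{a,d}(-x)|\ge K^{-\deg Q_{a,d}}\operatorname{dist}(x,\operatorname{spec}J_{(a,d)}). \tag{4.7}$$

Let $\Delta(x)$ be the smaller of 1 and the distance from $-x$ to the zeros of $U_jV_j'$. This polynomial is $W_j'$ times four factors, each of which equals 1 or satisfies (4.7). With $B$ as in lemma 4, its modulus at $-x$ is therefore at least $C^{-B}\Delta(x)^4$. By (4.6), $\Delta(x)\preceq\delta^{1/4}$ on $E_j\triangle E_{j+1}$.

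There are at most $3B$ zeros, so the Lebesgue measure of $E_j\triangle E_{j+1}$ is $\preceq\delta^{1/4}$, uniformly in $j$. Adding at most $N$ such bounds gives
$$|E_j|\le\sum_{i<j}|E_i\triangle E_{i+1}|\preceq\delta^{1/4}. \tag{4.8}$$

**The sign determines the function.** Let $\alpha_0\le\dots\le\alpha_h$ be the eigenvalues of $J_{(a_{j-1},a_{j+1})}$. Let $\gamma_1\le\dots\le\gamma_h$ be the eigenvalues after row and column $a_j$ are deleted. Then
$$D_j(s)=\prod_{i=0}^h(s+\alpha_i)\Big/\prod_{i=1}^h(s+\gamma_i).$$
By Cauchy interlacing, $D_j(-x)$ is negative in $[0,4K]$ exactly on the intervals $(\alpha_0,\gamma_1),\dots,(\alpha_{h-1},\gamma_h),(\alpha_h,4K)$, apart from finitely many points. Integrating over these intervals gives
$$\log D_j(s)=\log(s+4K)-\int_0^{4K}\frac{\mathbf 1\{D_j(-x)<0\}}{s+x}\,dx\qquad(s>0).$$
Thus $s\le D_j(s)\le s+4K$, and $|\log D_j(s)-\log D_j'(s)|\le|E_j|$ for $s\ge1$. The first claim follows from (4.8).

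On $[1,2]$ we have $U_j\ge1$, $V_j\le C^B$ and $t_j\ge C^{-B}$, for both chains. Lemma 4 gives $|V_j/U_j-V_j'/U_j'|\preceq\delta$. The second claim now follows from $t_j^2=D_jD_{j+1}V_j/U_j$. ∎

### 4.3. Inference between the thresholds

Resolved sites have not been used so far. Their role is to let the reconstruction restart.

**Theorem 2.** (Stability.) *Let $K>1$, and let $\mathcal P$ be any division into cells. If two chains in $\mathcal C(K)$ satisfy (4.1), then their corresponding rates differ by at most $e^{C\Gamma}\delta^{1/4}$.*

**Proof.** Let $a=a_i<N$ be either 0 or a resolved site, so that $a+1=a_{i+1}$ is a threshold. Let $d=a_j>a+1$ be another threshold.

Eliminate from $s+J_{(a,d)}$ all sites that are not thresholds. By Cramer's rule, the Schur complement is tridiagonal, with diagonal entries $D_{i+1},\dots,D_{j-1}$ and off-diagonal entries $-t_{i+1},\dots,-t_{j-2}$. Its inverse is a principal submatrix of $(s+J_{(a,d)})^{-1}$, and so has norm at most 1 for $s\ge1$. Because $a+1$ was not eliminated, the first entry of this inverse is
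$$f(s)=\big[(s+J_{(a,d)})^{-1}\big]_{a+1,a+1}.$$
Lemma 5 and the resolvent identity give $|f-f'|\preceq\delta^{1/4}$ on $[1,2]$. By lemma A in the appendix, the entries of $J_{(a,d)}$ and $J_{(a,d)}'$ differ by $\preceq C^{d-a}\delta^{1/4}$.

Given a site $n$, choose $a$ to be the largest site below $n$ that is 0 or resolved. Choose $d$ to be the smallest threshold that is at least $\min(n+2,N+1)$. Then $n-a\le\ell+1$. Every cell has width at most $\ell+1$, so $d-a\le2\ell+3$. The matrix $J_{(a,d)}$ contains $\sigma_n$ and, if $n<N$, also $-\sqrt{w_n}$. Since $n$ was arbitrary,
$$\|J-J'\|\preceq\delta^{1/4}.$$

By (2.5), it follows that $\|J^{-1}-J'^{-1}\|\preceq\delta^{1/4}$. The entries $\zeta_n=(J^{-1})_{n1}=\sqrt{m_n}/\mu_1$ lie in $[K^{-3/2},K^{3/2}]$. The theorem follows from the formulas
$$\lambda_n=\sqrt{w_n}\,\zeta_{n+1}/\zeta_n\quad(n<N),\qquad \mu_n=\sigma_n-\lambda_n.\qquad∎$$

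### 4.4. Algorithm details and sample size

**Algorithm 1.** Inference of rates from rounded maximal sites

> **Input:** independent records, the division $\mathcal P$, and $K$.
>
> 1. For each threshold $a$, let $\widehat G_a(s)$ be the sample mean of $e^{-sT}\mathbf 1\{H<a\}$.
> 2. Choose a chain in the compact set $\mathcal C(K)$ that minimizes $\max_a\max_{0\le s\le1}|G_a(s)-\widehat G_a(s)|$.
>
> **Output:** the rates of that chain.

This estimator uses Laplace transforms, whereas the recursion in [1] uses only means. We bound its sample size and make no claim about its running time.

**Theorem 3.** (Number of extinction times required.) *Let $K\ge18$. There are constants $c,C>0$, depending only on $K$, such that for all $N\ge2$, all divisions $\mathcal P$ and all $0<\varepsilon\le1/20$,*
$$c\Big(\ell+\beta+\log\frac1\varepsilon\Big)\le\log L(\mathcal P,K,\varepsilon)\le C\Big(\ell+\beta+\log\frac1\varepsilon\Big).$$
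*The upper bound holds for every $K>1$.*

**Proof.** *Lower bound.* By (2.4), $\log L>1$, and both $\log N$ and $\log(1/\varepsilon)$ are at most $3\log L$. Lemma 2 then gives $\ell\le C\log L$. Every cell has width at most $\ell+1$, so lemma 3 gives $\beta\le C\log L$.

*Upper bound.* The Dvoretzky–Kiefer–Wolfowitz inequality [10] states that an empirical distribution function based on $L_0$ samples has uniform error greater than $x$ with probability at most $2e^{-2L_0x^2}$. For each threshold $a\ge2$, apply it to the variable equal to $T$ on $\{H<a\}$ and to $+\infty$ otherwise. Integration by parts bounds $\sup_{s\ge0}|\widehat G_a-G_a|$ by that uniform error.

If $L_0\ge2\delta^{-2}\log(8N)$, then with probability at least $3/4$ all these errors are at most $\delta/2$. On that event, the output of algorithm 1 and the true chain satisfy (4.1). Take $\delta=\varepsilon^4e^{-4C\Gamma}$, with $C$ from theorem 2. After enlarging the constant, this gives $L\le e^{C\Gamma}\varepsilon^{-8}$. ∎

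**Corollary 1.** (Placement of thresholds.) *Fix $K\ge18$ and $\varepsilon\le1/20$. The implied constants below depend only on these two numbers.*

1. *For a sequence of divisions with bounded cell widths, $L$ is polynomially bounded in $N$ if and only if $\ell=O(\log N)$.*
2. *If no site is resolved, then $\log L\asymp N$.*
3. *For $2\le k\le N$, the minimum of $\log L$ over divisions with at most $k$ cells is $\asymp(N/k)\log k$.*

**Proof.** In case 1, $\beta=O(\log N)$. In case 2, $\ell=N$ and $\beta\le N$.

In case 3, some cell with highest site above $N/2$ has width at least $N/(2k)$. Hence $\beta\ge\frac N{2k}\log(ek)$. Conversely, use $h=\lfloor(k-1)/2\rfloor$ resolved sites to separate $h+1$ cells whose widths are as equal as possible. These widths are at most $N/(h+1)\le2N/k$. So $\ell\le2N/k$ and $\beta\le\frac{2N}k\log(ek/2)$. ∎

## 5. Examples

Asymptotic statements in this section are for fixed $K\ge18$ and $\varepsilon\le1/20$.

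**Example 1. Exact maximal sites.** Here $\ell=0$ and $\beta=\log(eN)$, so $L$ is polynomial in $N$. The class includes the chain with all rates equal to 1, which is used to illustrate error growth in example 5 of [1].

**Example 2. Uniform rounding.** If every cell has width at least 2, then $L=\exp\Theta(N)$. The same holds for a single cell, which corresponds to recording extinction times alone. In the worst case, uniformly rounded maximal sites can therefore improve only the constant in the exponent.

**Example 3. A chain with $N=41$.** Take $q=1/4$ and $h=21$ in theorem 1. The two chains have rates in $[1/4,1]$, and their rates differ by at least $1/4$ at all twenty sites $21,\dots,40$. Telling them apart with probability $3/4$ from $T$ and $\lfloor H/2\rfloor$ takes at least $3^{20}>3\times10^9$ trajectories.

**Example 4. Thresholds in adjacent pairs.** Cells of widths $1,9,1,9,\dots$ give $\ell\le9$ and $\beta\le9\log(eN)$. About $N/5$ thresholds placed in this way allow polynomial recovery, although $N/2$ equally spaced thresholds do not. The comparison is asymptotic, and the degree supplied by our proof is large.

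## 6. Conclusions

For chains with bounded rates and a bounded free energy landscape, we have found how much resolution in the maximal site is needed for the inference problem of Zhou and Fok. There are two costs. A wide cell far from the origin conceals its interior, because the journey back to extinction smooths the time distribution. A long run without a resolved site conceals the position of a wall between two patterns of rates. Together with the required accuracy, these determine the logarithm of the worst-case sample size up to constant factors. When thresholds are limited in number, placing them in adjacent pairs is optimal in the same sense.

Several questions remain. The lower bound in terms of $\ell$ uses specially chosen chains, and we have not determined the sample size for a typical chain. We have not found the sharp constants in theorem 3, or a fast implementation of algorithm 1. It would also be useful to know how the two costs interact with large free energy barriers.

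## Appendix

The following lemma is a quantitative form of the classical recovery of a Jacobi matrix from its spectral measure.

**Lemma A.** *Let $J,J'$ be symmetric tridiagonal $h\times h$ matrices with spectra in $[0,4K]$ and off-diagonal entries in $[-K,-1/K]$. Put $f(s)=[(s+J)^{-1}]_{11}$, and define $f'$ in the same way from $J'$. If $|f-f'|\le\eta$ on $[1,2]$, then corresponding entries of $J$ and $J'$ differ by at most $C^h\eta$.*

**Proof.** Write $f(s)=\int(s+x)^{-1}d\rho(x)$, where $\rho$ is the spectral measure of $J$ at the first coordinate vector. The polynomial $(f-f')\det(s+J)\det(s+J')$ has degree at most $2h$ and is bounded by $C^h\eta$ on $[1,2]$. By (4.2), a bound of the same form holds on the circle $|s|=4K+1$. Both determinants have modulus at least 1 on this circle. Cauchy's formula then gives, for every polynomial $P$,
$$\Big|\int P\,d(\rho-\rho')\Big|\le C^h\eta\max_{|s|=4K+1}|P(s)|. \tag{A.1}$$

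Denote the entries of $J$ by $\sigma_n$ and $-\sqrt{w_n}$. Let $p_i$ be the monic characteristic polynomial of its leading $i\times i$ submatrix. For $i\le h$, the polynomial $p_i$ is $\rho$-orthogonal to all polynomials of lower degree. For $i<h$, we have $\int p_i^2\,d\rho=\Omega_i$, where $\Omega_i=w_1\cdots w_i$ and $\Omega_0=1$. The coefficient of $x^i$ in $p_{i+1}$ is $-(\sigma_1+\dots+\sigma_{i+1})$. Hence, for $0\le i<h$,
$$\int p_ip_i'\,d(\rho-\rho')=\Omega_i-\Omega_i',\qquad \int p_ip_{i+1}'\,d(\rho-\rho')=\Omega_i\sum_{n\le i+1}(\sigma_n-\sigma_n').$$
By (A.1), both integrals have modulus at most $C^h\eta$. Since $\Omega_i,\Omega_i'\in[K^{-2h},K^{2h}]$, taking successive ratios and differences proves the claim. ∎

## References

[1] Zhou Y and Fok P-W 2018 Folding kinetics of proteins with multiple domains: inference of transition rates from extinction times *J. Phys. Commun.* **2**

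[2] Bal G and Chou T 2004 On the reconstruction of diffusions from first-exit time distributions *Inverse Problems* **20** 1053–65

[3] Newton T and Vega Coso J A 2026 Exit-pair rigidity, neutral restart laws, and inverse reconstruction in one dimension, arXiv:2611.27853

[4] Newton T and Vega Coso J A 2026 From exit pairs to finite data: sharp minimax reconstruction for one-dimensional diffusions, arXiv:2612.37289

[5] Chihara T S 1978 *An Introduction to Orthogonal Polynomials* (New York: Gordon and Breach)

[6] Grünbaum F A and de la Iglesia M D 2018 Stochastic LU factorizations, Darboux transformations and urn models, arXiv:1706.02617

[7] Su W P, Schrieffer J R and Heeger A J 1979 Solitons in polyacetylene *Phys. Rev. Lett.* **42** 1698–701

[8] Michor J and Teschl G 2002 Reconstructing Jacobi matrices from three spectra, arXiv:math/0211051

[9] Gesztesy F and Simon B 1996 The xi function *Acta Math.* **176** 49–71

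[10] Massart P 1990 The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality *Ann. Probab.* **18** 1269–83
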